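# THE RISK OF A DISCRIMINANT THAT SEPARATES A NOISY SAMPLE BY CHANCE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Irani's finite-memory pattern recognizer replaces its stored observations until some discriminant classifies all of them correctly. In the presence of noise this happens only by chance. This report asks how much can be learned from the sample so obtained.

Let a set of at least two discriminants have growth function $\Pi$, and let $d$ be the smaller of its Vapnik–Chervonenkis dimension and the sample size $m$. Conditional on the separability of $m$ independent observations, we show that the minimax excess loss lies between
$$\frac{\log \Pi(m)}{1600\,m\log(2d)}\qquad\text{and}\qquad \frac{122\log\Pi(m)}{m}.$$
The upper bound is achieved by any choice of separating discriminant, with no restriction on the noise. The lower bound holds even for rules that leave the prescribed set. For fixed $n$ and $m\to\infty$, the minimax excess loss is asymptotic to $n\log m/m$ for hyperplanes in $R^n$ and to $(n+1)\log m/m$ for hyperspheres.

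## 1. INTRODUCTION

A pattern recognizer assigns objects to one of two classes by means of a discriminant, which it selects after seeing some classified examples. If it can store only a few examples, it must also decide which ones to keep.

Irani (Ref. 1) proposed a simple policy. In his second mode of operation, a window of fixed length moves along the sequence of observations. The recognizer retains the discriminant with the lowest error count found in any window, and the mode ends when that count reaches zero.

This policy seems to invite overfitting. If the best discriminant errs one time in five, then a long sample that is classified without error is a gross misrepresentation of the source. The usual guarantees hold outside an exceptional set of samples, and the recognizer deliberately waits for a member of that set. It is therefore natural to ask how close to optimal the resulting discriminant is, and whether another use of the same sample would do better.

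We show that the selected sample is, in the worst case and for large $m$, more useful than an ordinary one. For every infinite set of discriminants of finite Vapnik–Chervonenkis (VC) dimension, the minimax excess loss is of order $\log m/m$, in place of the usual $1/\sqrt m$. The quantity that governs it is the number of ways in which the discriminants can label $m$ patterns. That number determines the answer for each set and each $m$, to within a factor logarithmic in the VC dimension.

## 2. BACKGROUND

Irani studies the risk conditional on the least error count $\alpha$, averaged over a symmetric prior. He gives comparisons between such risks, but no rates. We do not use his theorems. In particular, his Theorem 3 asserts that the risk depends only on $m-\alpha$, although his formula for two complementary discriminants depends on $m-2\alpha$.

The unconditional problem is well understood. When some discriminant has zero loss, Vapnik and Chervonenkis (Ref. 2) and Blumer et al. (Ref. 3) bound the loss of every separating discriminant by a multiple of $\log\Pi(2m)/m$. Haussler, Littlestone and Warmuth (Ref. 4) achieve order $d/m$, matching the lower bound of Ehrenfeucht et al. (Ref. 5). With unrestricted noise, the minimax excess loss is of order $\sqrt{d/m}$. Massart and Nédélec (Ref. 6) and Zhivotovskiy and Hanneke (Ref. 7) obtain faster rates by restricting the noise. Bousquet and Zhivotovskiy (Ref. 8) obtain them by allowing abstention, among other means. In both the noiseless and the unrestricted problem, the growth function overestimates the minimax rate. In the present problem it gives a lower bound as well.

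Another line of work concerns the probability of separability. Cover (Ref. 9) computes it for hyperplanes and pure noise. Hayakawa, Lyons and Oberhauser (Ref. 10) bound the corresponding probability for arbitrary distributions in terms of Tukey depth. Devroye (Ref. 11) and Komlós, Pach and Woeginger (Ref. 12) sharpen related estimates for general sets by using a very long auxiliary sample. These are the closest predecessors of our upper bound, and a conditional bound of order $d\log m/m$ can be extracted from such methods. The contributions here are the dependence on $\Pi(m)$ itself, the lower bound for every set and every rule, and the exact constants. We know of no earlier treatment of the conditional minimax problem.

The lower bound uses a theorem on teaching sets due to Hu, Wu, Li and Wang (Ref. 13).

## 3. THE MATHEMATICAL STRUCTURE

An observation is a pair $(\omega,y)$, where $\omega$ is a pattern and $y\in\{A,B\}$ is its class. A discriminant is a function from patterns to $\{A,B\}$. We fix a set $\Gamma$ of at least two discriminants, possibly infinite. Single patterns, and the suprema and selections below, are assumed measurable, as is customary. Logarithms are natural.

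For a distribution $p$ of observations, put
$$L(c,p)=P\{c(\omega)\ne y\},\qquad L^*=\inf_{c\in\Gamma}L(c,p).$$
The *excess loss* of $c$ is $L(c,p)-L^*$. Its *success event* is $\{(\omega,y):c(\omega)=y\}$.

Let $S^m$ be a sample of $m$ independent observations. Following Irani, let $\rho^o(S^m)$ be the least number of errors made on it by a member of $\Gamma$. The sample is *separable* if $\rho^o=0$. We always assume $L^*<1$, which is exactly the condition that separability have positive probability. When $\rho^o\le\alpha$, let $\Delta_\alpha(S^m)$ be the supremum of the excess losses of the members of $\Gamma$ that make at most $\alpha$ errors.

A decision function $\delta$ maps separable samples to discriminants. It may be randomized, and its values need not belong to $\Gamma$. Define
$$R^*(\Gamma,m)=\inf_\delta\sup_p E[\,L(\delta(S^m),p)-L^*\mid\rho^o=0\,],$$
$$R^o(\Gamma,m)=\sup_p E[\,\Delta_0(S^m)\mid\rho^o=0\,].$$
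Thus $R^*$ describes the best use of the sample, and $R^o$ describes the worst choice of a separating discriminant. Clearly $R^*\le R^o$.

The growth function $\Pi(k)$ is the largest number of labelings that $\Gamma$ produces on a sequence of $k$ patterns. A set of patterns is *shattered* if all its labelings occur, and the VC dimension is the supremum of the sizes of shattered sets. Throughout,
$$g=\log\Pi(m),\qquad d=\min\{\text{VC dimension of }\Gamma,\ m\}.$$
The *trace* of an event on a sequence is the set of positions whose entries belong to the event. The success events have at most $\Pi(k)$ traces on $k$ observations.

We use the following known facts.

**(a)** $\Pi(k+l)\le\Pi(k)\Pi(l)$, and $d\log2\le g\le d\log(em/d)$. The last inequality is Sauer's lemma (see Ref. 3).

**(b)** If a set of patterns fails to distinguish all the members of a family of discriminants, one further pattern increases the number of labelings. Consequently $M$ distinct labelings can be distinguished by at most $M-1$ of their patterns, and $\Pi(m)\ge\min\{|\Gamma|,m+1\}$.

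**(c)** (Alon, Ref. 14; Frankl, Ref. 15.) For every family of subsets of a finite set there is a family of the same cardinality that is closed under taking subsets and has no more traces on any subset.

**(d)** (Ref. 13.) A nonempty family of labelings of a finite set, of VC dimension at most $d$, has a member that is distinguished from all the others by at most $40d^2$ positions.

## 4. THEOREMS AND USEFUL RESULTS

**Theorem 1.** Let $q=1-L^*$, $K\ge1$ and $\nu=m\lceil 9K/q\rceil$. Then
$$E[\Delta_0\mid\rho^o=0]\le\frac qm\Big[\Big(1+\frac5K\Big)\log\Pi(2\nu)+1\Big].\tag{1}$$
Moreover, for every $\varepsilon\ge0$,
$$P(\Delta_0>\varepsilon\mid\rho^o=0)\le\exp\frac{120g-m\varepsilon}{q}.\tag{2}$$

*Remark:* With conditional probability at least $1-\eta$, all separating discriminants therefore have excess loss at most $[120g+\log(1/\eta)]/m$. The bound does not deteriorate as separability becomes rare.

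Two lemmas precede the proof. The first is an exponential form of the symmetrization of Ref. 2. Unequal weights on the two samples are also used in Ref. 7.

**Lemma 1.** Let a family of events have at most $\Phi$ traces on any $2\nu$ observations. Let $X_D$ count how many of $\nu$ independent observations fall in the member $D$. With $a=\log(3/2)$ and $b=\log2$,
$$E\exp\sup_D\,[aX_D-b\nu P(D)]\le\Phi,\qquad E\exp\sup_D\,[a\nu P(D)-bX_D]\le\Phi.$$

*Proof:* Take an independent second sample, with counts $X'_D$. Condition on both samples, and interchange their $i$th entries with probability $1/2$, independently for each $i$. This preserves the joint distribution.

For fixed $D$, the $i$th pair contributes to $\exp(aX_D-bX'_D)$ a factor whose mean is $1$, $(3/2+1/2)/2$ or $3/4$, according as $D$ contains none, one or both of its entries. Summing over traces gives
$$E\exp\sup_D[aX_D-bX'_D]\le\Phi.$$
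Jensen's inequality, applied to one sample or the other, gives the two assertions. ∎

**Lemma 2.** Let a family of events have at most $\Pi(k)$ traces on $k$ observations, for every $k$. Suppose each event has probability at most $q-\varepsilon$, where $0<q\le1$ and $\varepsilon\ge0$. Let $K\ge1$ and $\nu=m\lceil9K/q\rceil$. The probability $Q$ that some member contains all of $S^m$ satisfies
$$Q\le q^m e^{-m\varepsilon/q}\,\Pi(2\nu)^{1+5/K}.\tag{3}$$
In particular,
$$Q\le q^m\exp\frac{120g-m\varepsilon}{q}.\tag{4}$$

*Proof:* We may assume that the family is nonempty, so that $\varepsilon\le q$. Put $G=\log\Pi(2\nu)$. The differences $H\setminus H'$ of members of the family have at most $e^{2G}$ traces on $2\nu$ observations. By the second inequality of Lemma 1, there is a fixed sequence $T$ of $\nu$ observations such that every difference that misses $T$ has probability at most
$$r=2G/(a\nu).$$

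Group the members by their traces on $T$. Choose a representative $H_j$ of the $j$th group, and let $\mathcal D_j$ consist of the sets $H\setminus H_j$ with $H$ in that group. All these sets have probability at most $r$. Let $f_{jk}$ be the probability that some member of $\mathcal D_j$ contains all of $k$ independent observations, with $f_{j0}=1$.

If a member of group $j$ contains $S^m$, then the observations outside $H_j$ lie in one member of $\mathcal D_j$. Hence
$$Q\le\sum_j\sum_{k=0}^m\binom mk(q-\varepsilon)^{m-k}f_{jk}.$$
Now $(q-\varepsilon)^{m-k}\le q^me^{-m\varepsilon/q}(e/q)^k$ and $\binom mk\le\binom\nu k(m/\nu)^k$. With $t=em/(q\nu)$, we obtain
$$Q\le q^me^{-m\varepsilon/q}\sum_j\sum_{k=0}^{\nu}\binom\nu k t^kf_{jk}.\tag{5}$$

Draw $\nu$ fresh observations. The double sum in (5) is the expected sum of $t^{|I|}$ over all pairs $(j,I)$ for which the observations indexed by $I$ lie in one member of $\mathcal D_j$. The group $j$ of $H$ and the fresh trace of $H\setminus H_j$ are both determined by the trace of $H$ on $T$ and the fresh sample together. There are therefore at most $e^G$ combinations of a group and a fresh trace. Each contributes at most $(1+t)^Y$, where $Y$ is the largest number of fresh observations in a member of $\bigcup_j\mathcal D_j$. The double sum is thus at most $e^G Ee^{tY}$.

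The first inequality of Lemma 1 gives
$$Ee^{aY}\le e^{2G+b\nu r}=e^{2G(1+b/a)}.$$
Since $t\le e/(9K)<a$ and $2(1+b/a)/a<14$, Jensen's inequality yields $Ee^{tY}\le e^{14tG}\le e^{5G/K}$. This proves (3).

For $K=1$, fact (a) gives $G\le2\lceil9/q\rceil g\le20g/q$, and (4) follows. ∎

*Proof of Theorem 1:* A fixed $c\in\Gamma$ separates the sample with probability $[1-L(c,p)]^m$, so $P(\rho^o=0)\ge q^m$. Apply Lemma 2 to the success events of the members of $\Gamma$ whose excess loss exceeds $\varepsilon$, and divide by $q^m$. Then (4) gives (2). Inequality (3) gives (1) by means of
$$\int_0^\infty\min\{1,e^{C-s\varepsilon}\}\,d\varepsilon=\frac{C+1}{s}\qquad(C\ge0,\ s>0).\tag{6}$$
∎

The next lemma is a standard consequence of fact (c).

**Lemma 3.** If the VC dimension is at most $d$, and $d\le k\le l$, then
$$\Pi(l)\le\Pi(k)(el/k)^d.$$

*Proof:* Regard $\Pi(l)$ labelings of $l$ patterns as subsets, and replace them by the family in (c). Every member of the new family is shattered by that family, and so has at most $d$ elements. A random set of $k$ positions contains a given member with probability at least
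$$\binom kd\Big/\binom ld\ge\Big(\frac{k}{el}\Big)^d.$$
The members that it contains are distinct traces, so there are at most $\Pi(k)$ of them. Taking expectations completes the proof. ∎

For the lower bounds, fix distinct patterns $\omega_0,\dots,\omega_N$, with $N\ge1$, and a class $y_0$. Let $V$ be the set of labelings of $\omega_1,\dots,\omega_N$ produced by those $c\in\Gamma$ for which $c(\omega_0)=y_0$. Choose $v^*\in V$ and $F\subset\{1,\dots,N\}$. For any labeling $v$, let $u(v)$ be the number of positions in $F$ at which it differs from $v^*$. Put
$$Z(\theta)=\sum_{v\in V}[1-\theta u(v)]^m,\qquad \bar u(\theta)=\frac1{Z(\theta)}\sum_{v\in V}u(v)[1-\theta u(v)]^m.$$

**Lemma 4.** Suppose $N\mu\le1/4$ and $0<\theta\le\mu/2$, and put $\gamma=(N+1)e^{-m\mu/2}$. Then
$$R^*(\Gamma,m)\ge\frac{(1-\gamma)\,\theta\,\bar u(\theta)}{(1+N\mu)(1+2^{-m})+2\theta/\mu}.\tag{7}$$

*Remark:* The proof constructs a noisy source whose separable samples look like samples from noiseless sources. A rule must follow the displayed labels to do well on the noiseless sources. It then inherits the defects of those labels on the noisy one.

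*Proof:* Define a measure $w$ as follows. Give $(\omega_0,y_0)$ weight $1-N\mu$. For $j\ge1$, give both observations at $\omega_j$ weight $\mu$, except that for $j\in F$ the observation disagreeing with $v^*$ has weight $\mu-\theta$. The total weight $W$ is at most $1+N\mu$. Let $p=w/W$.

Any discriminant with labeling $v$, whether in $\Gamma$ or not, has a success event of weight at most $1-\theta u(v)$. Equality holds if it assigns $y_0$ to $\omega_0$. Weight $1$ is attained in $\Gamma$, so the discriminant has excess loss at least $\theta u(v)/W\ge0$.

For $v\in V$, let $p_v$ be the normalized restriction of $w$ to the $N+1$ observations that agree with $(y_0,v)$. Each of these has probability at least $\mu/2$. Call a sample from $p_v$ *complete* if it contains them all. This has probability at least $1-\gamma$.

Let $\delta$ have worst-case conditional excess loss $R$. Under $p_v$, every sample is separable and $L^*=0$. Thus $R\ge0$, and the expected number of positions at which $\delta(S^m)$ differs from $v$ is at most $2R/\mu$. It follows that
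$$E_{p_v}\big[u(\delta(S^m))\,1_{\text{complete}}\big]\ge(1-\gamma)u(v)-2R/\mu.\tag{8}$$

The complete samples belonging to different $v$ are disjoint. On those belonging to $v$, the product measure $w^m$ equals $[1-\theta u(v)]^m p_v^m$. Furthermore, a separable sample either agrees with some $(y_0,v)$ or omits $\omega_0$. Since $Z\ge1$, the separable samples have total weight at most
$$Z+(2N\mu)^m\le Z(1+2^{-m}).$$
Integrate the excess loss under $p$ over the separable samples, retain only the complete ones, and use (8). The result is
$$RZ(1+2^{-m})\ge\frac{\theta Z}{W}\Big[(1-\gamma)\bar u-\frac{2R}{\mu}\Big].$$
Rearrangement gives (7). ∎

## 5. DESCRIPTION OF THE PROBLEM

The following assumptions connect the preceding quantities with a finite-memory recognizer.

A. Observations $z_1,z_2,\dots$ arrive independently from an unknown $p$. No condition is imposed on the noise, and $\Gamma$ need not contain the Bayes discriminant.

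B. The memory holds $m$ observations.

C. A *block recognizer* replaces its whole memory until the contents are separable. It then selects a discriminant from those contents alone. Its final sample has exactly the conditional distribution of Section 3, so $R^*$ is its minimax excess loss.

D. A *window recognizer* replaces the oldest observation at each stage. It retains a discriminant with the lowest error count found in any window so far. This is Irani's second mode, without his start-up step and his removal of observations on which all discriminants agree.

E. Waiting time is not charged. With noise it is generally exponential in $m$. The results measure the accuracy obtained from $m$ stored observations.

## 6. RESULT OF THE INVESTIGATION

**Theorem 2.** For every $\Gamma$ with at least two members and every $m\ge1$,
$$\max\Big\{\frac d{16m},\ \frac{g}{1600\,m\log(2d)}\Big\}\le R^*(\Gamma,m)\le R^o(\Gamma,m)\le\frac{122\,g}{m}.$$

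**Corollary.** For fixed $\Gamma$, both risks are of order $1/m$ if $\Gamma$ is finite, and of order $\log m/m$ if $\Gamma$ is infinite with finite VC dimension. If the VC dimension is infinite, both are at least $1/16$.

The corollary follows from the theorem and facts (a) and (b).

*Remarks:*

1. No decision function improves the worst-case guarantee of an arbitrary separating discriminant by more than a constant times $\log(2d)$. In particular, the factor $\log m$, which can be removed in the noiseless problem, cannot be removed here for any infinite set of finite VC dimension.

2. Irani takes a finite set of $M$ discriminants. For $m\ge M-1$ we have $g=\log M$ and $d\le\log_2M$. The geometry of the set can then change $R^*$ by at most a constant times $\log(2\log_2M)$.

The next theorem identifies the best asymptotic upper bound that is valid for a set and all its subsets.

**Theorem 3.** Let $\Gamma$ be a fixed infinite set of finite VC dimension. As $m\to\infty$,
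$$R^o(\Gamma,m)\le(1+o(1))\,g/m.$$
There are finite subsets $\Gamma_m\subset\Gamma$ for which $R^*(\Gamma_m,m)\ge(1-o(1))\,g/m$, where $g$ still refers to $\Gamma$.

The upper bound also extends to overlapping windows and to samples that are not quite separable.

**Theorem 4.** Suppose $0<L^*<1$. Let $\alpha$ be an integer with $0\le\alpha<mL^*$, and put $\Lambda=L^*/(L^*-\alpha/m)$. Then
$$E[\Delta_\alpha\mid\rho^o\le\alpha]\le\Lambda\,\frac{120g+\log(m+1)+1}{m}.$$
When the lowest error count of the window recognizer first becomes at most $\alpha$, its discriminant has expected excess loss at most
$$\Lambda\,\frac{120g+2\log(m+1)+1}{m}.$$

*Remark:* At the end of the second mode, $\Lambda=1$. If the error rate in the window is required only to fall to $L^*/2$, then $\Lambda\le2$.

### 6.1 Proof of Theorem 2

Integration of (2) gives $R^o\le(120g+1)/m$. This is at most $122g/m$, because $g\ge\log2$. We prove the lower bounds in three steps.

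**Step 1. The bound $d/(16m)$.**

*Case (i): $d\ge2$.* We use the construction of Ref. 5. On a shattered set of $d$ patterns, give $d-1$ patterns probability $1/(2m)$ each, and give the remaining probability to the last. Choose the labeling uniformly at random and use it without noise. Every sample is separable. Each of the $d-1$ patterns is absent with probability at least $1/2$, and is then misclassified with probability $1/2$. Hence $R^*\ge(d-1)/(8m)\ge d/(16m)$.

*Case (ii): $d=1$.* Concentrate the source at a pattern where two discriminants disagree. Let class $A$ have probability $(1\pm\eta)/2$, with $\eta=1/(2m)$. There are two separable samples. Since $[(1+\eta)/(1-\eta)]^m\le3$, each has conditional probability at least $1/4$ under either sign. Any decision costs $\eta$ under one of the signs. The two risks therefore sum to at least $\eta/2$, and $R^*\ge1/(8m)$.

This proves the theorem if $g\le100\,d\log(2d)$. Assume from now on that
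$$x=g/d>100\log(2d)>69.$$
In particular $d<m$, so $d$ is the VC dimension.

**Step 2. Selection of the patterns.** By (a),
$$\frac m{16g}\ge\frac{e^{x-1}}{16x}\ge e^{x/2}\ge2d.$$
Thus $k=\lfloor m/(16g)\rfloor$ satisfies $k\ge m/(32g)\ge d$.

Take $k$ patterns with $\Pi(k)$ labelings. Call one of them $\omega_0$, and let $y_0$ be its more frequent class among these labelings. Using (b), keep only enough of the other patterns to distinguish the labelings that assign $y_0$ to $\omega_0$. We obtain a configuration for Lemma 4 with
$$\Pi(k)/2\le|V|\le\Pi(k),\qquad N+1\le\min\{k,|V|\}.\tag{9}$$
Put $h=\log|V|$. Lemma 3 and the assumption on $x$ give
$$g\ge h\ge g-d\log(64e\,dx)\ge0.85\,g.$$
Take $\mu=4g/m$. Then $N\mu\le1/4$ and $\gamma\le e^{-g}$.

**Step 3. Selection of the noise.** By (d), we can choose $v^*$ and $F$ so that $1\le|F|\le40d^2$ and $u(v)\ge1$ for every $v\in V$ other than $v^*$. Let $\theta$ range between
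$$\theta_0=\frac{h}{4|F|m}\qquad\text{and}\qquad\theta_1=\frac hm.$$
In this range $\theta\le\mu/4$ and $\theta u(v)\le1/16$. At the endpoints,
$$Z(\theta_0)\ge|V|e^{-2m\theta_0|F|}=e^{h/2},\qquad Z(\theta_1)\le1+|V|e^{-h}=2.$$
Differentiation gives
$$-\frac{\partial\log Z}{\partial\log\theta}\le2m\theta\,\bar u(\theta).$$
The range of $\log\theta$ has length $\log(4|F|)\le8\log(2d)$. Over it, $\log Z$ falls by at least $h/2-\log2\ge0.4g$. Some $\theta$ in the range therefore satisfies
$$\theta\,\bar u(\theta)\ge\frac{g}{40\,m\log(2d)}.$$
The denominator in (7) is at most $19/8$, and $\gamma\le e^{-69}$. Lemma 4 gives $R^*\ge g/[120\,m\log(2d)]$, which completes the proof. ∎

### 6.2 Proof of Theorem 3

By (a) and (b), $g$ is of order $\log m$. Take $K=g$ in (1). Since $2\nu/m\le20g/q$, Lemma 3 gives
$$q\log\Pi(2\nu)\le g+d\log(20eg)+d\,q\log(1/q)=(1+o(1))g,$$
uniformly in $q$. This proves the upper bound.

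For the lower bound, make the selection (9) with $k=\lfloor m/g^3\rfloor$. By Lemma 3, $h=\log|V|=g-O(\log g)$. Choose a position $j$ at which $V$ takes both values. Let $V_1$ consist of the labelings with the more frequent value, and let $v^*$ be one labeling with the other value. Form $\Gamma_m$ by choosing, for each labeling in $V_1\cup\{v^*\}$, one member of $\Gamma$ that produces it and assigns $y_0$ to $\omega_0$.

Apply Lemma 4 to $\Gamma_m$ with
$$F=\{j\},\qquad\mu=g^2/m,\qquad\theta=(h-\log h)/m.$$
Then $N\mu$, $\gamma$, $\theta/\mu$ and $m\theta^2$ tend to zero. The labeling $v^*$ contributes $1$ to $Z$, and the others contribute
$$|V_1|(1-\theta)^m\ge(1/2-o(1))\,h\to\infty.$$
Hence $\bar u\to1$, and (7) gives the assertion. ∎

### 6.3 Proof of Theorem 4

Put
$$q=1-L^*,\qquad\beta=\frac\alpha m,\qquad\sigma=\frac{\beta q}{(1-\beta)L^*},\qquad q'=q+\sigma L^*.$$
Direct calculation gives
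$$0\le\sigma<1,\qquad1-\sigma\ge1/\Lambda,\qquad\sigma L^*=\beta q',\qquad q=(1-\beta)q'.$$
We use the convention $0^0=1$.

Replace each observation, independently with probability $\sigma$, by a blank that belongs to every success event. The bounds on the numbers of traces are unchanged. A discriminant whose excess loss exceeds $\varepsilon$ now has success probability at most $q'-(1-\sigma)\varepsilon$. If such a discriminant made at most $\alpha$ errors on the original sample, then all its errors are blanked with conditional probability at least $\sigma^\alpha$. Therefore (4) gives
$$\sigma^\alpha P(\rho^o\le\alpha,\ \Delta_\alpha>\varepsilon)\le(q')^m\exp\frac{120g-m(1-\sigma)\varepsilon}{q'}.$$

On the other hand, by taking discriminants whose losses tend to $L^*$,
$$\sigma^\alpha P(\rho^o\le\alpha)\ge\binom m\alpha(\sigma L^*)^\alpha q^{m-\alpha}=(q')^m\binom m\alpha\beta^\alpha(1-\beta)^{m-\alpha}\ge\frac{(q')^m}{m+1}.$$
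The last step holds because $\alpha$ is a mode of the binomial distribution with parameters $m$ and $\beta$. Division yields
$$P(\Delta_\alpha>\varepsilon\mid\rho^o\le\alpha)\le(m+1)\exp\frac{120g-m(1-\sigma)\varepsilon}{q'}.\tag{10}$$
The first assertion follows from (6), since $q'\le1$.

For the second, let $S_t=(z_t,\dots,z_{t+m-1})$, and let $\tau$ be the first $t$ with $\rho^o(S_t)\le\alpha$. Comparison with disjoint blocks shows that
$$m-1+E\tau\le m/P(\rho^o\le\alpha).$$
The event $\{\tau>t-m\}$ contains $\{\tau=t\}$ and is independent of $S_t$. For any set $\mathcal B$ of samples with $\rho^o\le\alpha$, it follows that
$$P(S_\tau\in\mathcal B)\le\sum_{t\ge1}P(\tau>t-m)P(\mathcal B)=(m-1+E\tau)P(\mathcal B)\le m\,P(\mathcal B\mid\rho^o\le\alpha).$$
Thus $\Delta_\alpha(S_\tau)$ satisfies the tail bound (10) with an additional factor $m$. At stage $\tau$ the recognizer holds a discriminant making at most $\alpha$ errors on $S_\tau$. Another application of (6) completes the proof. ∎

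## 7. ILLUSTRATIVE EXAMPLE

For three geometric families mentioned in Ref. 1, the upper bound of Theorem 3 is attained by the whole family. A hyperplane discriminant assigns class $A$ to a closed half-space. A hypersphere discriminant assigns it to a closed ball.

**Theorem 5.** Fix $n\ge1$. As $m\to\infty$,
$$R^*(\Gamma,m)\sim R^o(\Gamma,m)\sim\kappa\,\frac{\log m}{m},$$
where $\kappa$ is given by the following table.

| Discriminants in $R^n$ | VC dimension | $\kappa$ |
|---|---|---|
| All hyperspheres centered at the origin | $1$ | $1$ |
| All hyperplanes | $n+1$ | $n$ |
| All hyperspheres | $n+1$ | $n+1$ |

*Remark:* For these families every rule that selects a separating discriminant is asymptotically minimax, including the constant. The last two rows show that the VC dimension does not determine that constant.

*Proof:* For hyperplanes, $\Pi(m)\le2\sum_{i=0}^n\binom{m-1}{i}$ (Ref. 9). The map $\omega\mapsto(\omega,|\omega|^2)$ turns hyperspheres into hyperplanes in $R^{n+1}$. For concentric hyperspheres, $\Pi(m)=m+1$. In each case $g\le\kappa\log m+O(1)$, so Theorem 3 supplies the upper bound.

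For the lower bound, take $\omega_0=0$ and $y_0=A$, and choose $\kappa$ rays from the origin. Use any ray for concentric hyperspheres, the positive coordinate axes for hyperplanes, and the rays through the vertices of a regular simplex centered at the origin for general hyperspheres. On each ray put patterns at distances $1,\dots,s$, where $s=\lfloor m/\log^3m\rfloor$.

A convex region containing the origin meets the patterns of the $i$th ray in an initial segment, of some length $t_i\in\{0,\dots,s\}$. Every choice of these lengths occurs. Indeed, take the hyperplane or hypersphere through the points at distances $t_i+1/2$. For general hyperspheres these points form a simplex with the origin in its interior, so the origin is inside the ball. Thus $V$ is identified with $\{0,\dots,s\}^\kappa$.

Let $v^*$ have every $t_i=1$, and let $F$ consist of the first two patterns on each ray. Then $u(v)$ is the number of $i$ with $t_i\ne1$. Take
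$$\mu=\frac{\log^2m}{m},\qquad\theta=\frac{\log s-\log\log s}{m}.$$
Since $N=\kappa s$, the quantities $N\mu$, $\gamma$ and $\theta/\mu$ tend to zero. The labelings with $u=j$ contribute
$$\binom\kappa j s^j(1-j\theta)^m=(1+o(1))\binom\kappa j(\log s)^j$$
to $Z$. The term $j=\kappa$ dominates, so $\bar u\to\kappa$. Lemma 4 gives $R^*\ge(1-o(1))\,\kappa\log m/m$. ∎

## 8. CONCLUSIONS

A noisy sample that happens to be separable may say little about the size of the optimum loss. Nevertheless, any discriminant chosen to separate it has expected excess loss at most $122\log\Pi(m)/m$. For every set of discriminants, no rule based on that sample improves this worst-case bound by more than a constant times $\log(2d)$. For hyperplanes and hyperspheres in fixed dimension, an arbitrary separating discriminant is asymptotically minimax. The upper bound carries over to Irani's moving window with an additional term of order $\log m/m$.

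We have not determined whether the factor $\log(2d)$ in Theorem 2 is necessary. The lower bounds concern the conditional distribution of the sample, and hence the block recognizer. For the window recognizer only upper bounds have been proved.
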